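\documentclass[11pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\LL}{\mathbb L^2}
\newcommand{\UU}{\mathbb U}
\newcommand{\YY}{\mathbb Y}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\J}{\widehat{\mathcal J}}
\newcommand{\rd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp Rates of Convergence for Gradient Methods in the
Linear-Quadratic Control of the Stochastic Heat Equation, and the Loss and
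Recovery of Superlinear Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast gradient methods with scalar coefficients, started at the
zero control, can solve the linear-quadratic control problem for the heat
equation with additive noise. Without noise, conjugate gradients converge
superlinearly. We show that every nonzero noise rules this out. If the noise
drives the first Dirichlet mode at all times, we find the exact asymptotics of
the smallest possible error, including the constant. Under the same hypothesis,
for a finite element, implicit Euler discretization with $h,\tau\to0$, the best
convergence factor over $\ell\to\infty$ iterations tends to zero if and only if
$\ell\tau\to\infty$. We identify its limit for $\ell\tau\to\theta$ when all
Dirichlet eigenvalues are simple and all modes are driven. Finally, one step
size for each martingale difference of the control restores superlinear
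convergence, uniformly in the mesh.
\end{abstract}

\noindent{\bf Keywords:} stochastic linear quadratic problem, conjugate
gradient method, lower bounds, superlinear convergence, constrained energy
problem

\medskip
\noindent{\bf AMS 2020 subject classification:} 49N10, 65F10, 65M60, 93E20

\section{Introduction}

Fix a bounded, connected $C^2$ domain $D\subset\mathbb R^d$, a horizon $T>0$, a
weight $\alpha\ge0$ and a deterministic target $\widetilde X$. Problem {\bf SLQ}
asks for the adapted control $U^*$ with the least cost
\begin{equation}\label{cost}
\J(U)=\frac12\E\Bigl[\int_0^T\bigl(\|X(t)-\widetilde X(t)\|_{\LL}^2
+\|U(t)\|_{\LL}^2\bigr)\rd t+\alpha\|X(T)-\widetilde X(T)\|_{\LL}^2\Bigr],
\end{equation}
where the state vanishes on $\partial D$ and solves
\begin{equation}\label{spde}
\mathrm dX(t)=[\Delta X(t)+U(t)]\rd t+\sigma(t)\rd W(t),\qquad X(0)=X_0 .
\end{equation}
Prohl and Wang \cite{PW21} analyze a space-time discretization
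{\bf SLQ}$_{h\tau}$ and solve it by gradient descent. For step size $1/\kappa$
with $\kappa\ge1+\alpha T+T^2$, they prove that $\ell$ steps reduce the squared
error by the factor $(1-1/\kappa)^\ell$. Related descent methods appear in
\cite{DP16}, in \cite{PW22,PW24} for linear noise, and in \cite{Ch24} for control
constraints. Each gradient requires the solution of a backward stochastic heat
equation, which is the expensive part of the computation. We therefore ask how
many gradients are really needed.

For $\sigma=0$, a geometric rate is far from the best possible. The Hessian is
then a compact perturbation of the identity on deterministic controls, so the
conjugate gradient method ({\bf CG} for short) converges superlinearly
\cite{Ha54,Wi80}; mesh independent bounds of this kind are given in \cite{Ka05}.
Since additive noise does not enter the Hessian, one may expect the same for
{\bf SLQ}. This is false. The noise increment at time $s$ creates a separate
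deterministic control problem on $(s,T)$, whose eigenvalues move with $s$, and
a single sequence of step sizes has to serve all of these problems.

Our first result quantifies the loss. Let $E_\ell$ be the least value of
$\J(U^{(\ell)})-\J(U^*)$ reached by any method which starts at zero and forms
linear combinations of $\ell$ successive gradients. Let $K$ be the norm of the
Hessian, which solves an explicit scalar equation, and put
$q=(\sqrt K-1)/(\sqrt K+1)$. Let $e_1$ be the first Dirichlet eigenfunction. If
$\sigma_*^2:=\min_t\E[(\sigma(t),e_1)^2]>0$, then Theorem \ref{thm:cont} gives
\[
E_\ell\ge\frac\pi2\,\sigma_*^2\,q^{2\ell+2}\quad\text{for all }\ell,
\qquad\lim_{\ell\to\infty}\frac{E_\ell}{q^{2\ell+2}}=\pi\cG ,
\]
with an explicit constant $\cG\ge\sigma_*^2$ that depends on neither $X_0$ nor
$\widetilde X$. The factor $q$ is familiar from worst-case lower bounds, which
rest on specially constructed functionals \cite[Section 2.1.4]{Ne04}. Here it
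is attained by the given problem, however weak the noise is.

Our second result concerns {\bf SLQ}$_{h\tau}$, whose Hessian has finite
spectrum, so that {\bf CG} must eventually accelerate. Theorem \ref{thm:disc}
locates this acceleration at $\ell\approx1/\tau$, without any coupling of $h$
and $\tau$. If the first mode is driven, the best convergence factor tends to
$q$ for $\ell\tau\to0$, and it tends to zero exactly when $\ell\tau\to\infty$.
If all Dirichlet eigenvalues are simple and all modes are driven, we obtain the
whole transition curve. In particular, the superlinear phase is never reached
at tolerances comparable to the discretization error.

Our third result is a remedy. Algorithm \ref{alg} still evaluates one gradient
per step, but gives each martingale difference of the search direction its own
step size. Its error is at most $C^\ell(\ell!)^{-\gamma}$ times the initial
error, with an explicit $\gamma>0$, for all data and all meshes. As in
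\cite{PW21}, conditional expectations are assumed to be exact. Methods based on
the Riccati equation \cite{PW24} are not gradient methods, and our lower bounds
do not apply to them.

Several of our tools come from other work. Eigenvalues of forward-backward
stochastic systems were studied through blow-up times of Riccati equations by
Peng \cite{Pe00}, see also \cite{JW21}; the functions $r_i$ below are such
times. Proposition \ref{prop:meas} is a spectral averaging identity in the
spirit of Birman and Solomyak \cite{BS75}, and the passage from it to $E_\ell$
follows Szeg\H o's theory \cite{Si05}. The description of superlinear {\bf CG}
convergence by a constrained energy problem is due to Beckermann and Kuijlaars
\cite{BK01,BK02}, building on \cite{Ra96,DS97}. That theory takes the eigenvalue
distribution as given, and its sharpness depends on the spacing of the
eigenvalues and on the right-hand side. For {\bf SLQ}$_{h\tau}$ we compute the
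distribution, which has infinite mass, and prove the required spacing and
weight bounds. We know of no earlier lower bound for gradient methods applied
to {\bf SLQ}.

Section \ref{sec:pre} collects facts on the deterministic problem and on
polynomials. Sections \ref{sec:cont} and \ref{sec:disc} treat {\bf SLQ} and
{\bf SLQ}$_{h\tau}$, and Section \ref{sec:alg} contains the new algorithm.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation --- data, discretization and gradient methods}

Let $W$ be a real Wiener process with augmented natural filtration
$\mathbb F=(\mathcal F_t)$. Put $\LL=L^2(D)$ and
$\UU=L^2_{\mathbb F}(\Omega;L^2(0,T;\LL))$. We omit subscripts of norms and
scalar products when the space is clear. Throughout, $X_0\in\LL$,
$\widetilde X\in C([0,T];\LL)$, and $\sigma\in C([0,T];L^2(\Omega;\LL))$ is
adapted. The Dirichlet eigenvalues of $-\Delta$ are
$0<\lambda_1<\lambda_2\le\cdots$, with orthonormal eigenfunctions $e_k$, and
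$\sigma_k=(\sigma,e_k)$. Recall that $\lambda_k\ge ck^{2/d}$.

We use the scheme of \cite{PW21}. Let $\mathbb V_h^1\subset H_0^1(D)$ and
$\mathbb V_h^0\subset\LL$ be the piecewise affine and piecewise constant finite
element spaces, with $\LL$-projections $\Pi_h^1,\Pi_h^0$ and discrete Laplacian
$\Delta_h$ on $\mathbb V_h^1$. We only need that they approximate each element
of $H_0^1(D)$ and $\LL$, respectively, as $h\to0$. Let $\tau=T/N$, $t_n=n\tau$,
$\Delta_nW=W(t_n)-W(t_{n-1})$ and $A_0=(1-\tau\Delta_h)^{-1}$. The space
$\UU_{h\tau}$ consists of all $U=(U_n)_{n=0}^{N-1}$ with
$U_n\in L^2_{\mathcal F_{t_n}}(\Omega;\mathbb V_h^0)$, and
$\|U\|^2=\tau\sum_n\E\|U_n\|^2$. Problem {\bf SLQ}$_{h\tau}$ is to minimize
\[
\J_{h\tau}(U)=\frac12\|U\|^2+\frac\tau2\sum_{n=1}^N\E\|X^n-\widetilde X(t_n)\|^2
+\frac\alpha2\E\|X^N-\widetilde X(T)\|^2,
\]
where $X^0=\Pi_h^1X_0$ and
$X^{n+1}=A_0\Pi_h^1\bigl(X^n+\tau U_n+\sigma(t_n)\Delta_{n+1}W\bigr)$.

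By a \emph{gradient method} we mean any sequence with
\begin{equation}\label{span}
U^{(0)}=0,\qquad U^{(\ell)}\in\operatorname{span}_{\mathbb R}
\bigl\{D\J(U^{(0)}),\dots,D\J(U^{(\ell-1)})\bigr\}.
\end{equation}
This covers \cite[Algorithm 5.1]{PW21} with any step size rule, momentum
methods, and {\bf CG}. Let $\cN=D^2\J$ and $g=D\J(0)$, and define the measure
$\varrho$ by $\int\phi\rd\varrho=(\phi(\cN)\cN^{-1}g,g)$. Let $\mathcal P_\ell$
be the set of real polynomials $p$ of degree at most $\ell$ with $p(0)=1$. By
induction, \eqref{span} implies $U^*-U^{(\ell)}=p(\cN)U^*$ for some
$p\in\mathcal P_\ell$, and {\bf CG} selects the $p$ with the least cost. Hence
\begin{equation}\label{poly}
2E_\ell=\min_{p\in\mathcal P_\ell}\int p^2\rd\varrho .
\end{equation}
We define $\cN_{h\tau}$, $\varrho_{h\tau}$ and $E_\ell^{h\tau}$ in the same way
for {\bf SLQ}$_{h\tau}$.

\subsection{The deterministic problem --- eigenvalues as functions of the
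horizon}

Let $\YY=L^2(0,T;\LL)\times\LL$. For $0\le s<T$ define $B(s):\LL\to\YY$ and
$L_s:L^2(s,T;\LL)\to\YY$ by
\[
B(s)x=\bigl(\mathbf 1_{\{\cdot>s\}}e^{(\cdot-s)\Delta}x,\
\sqrt\alpha\,e^{(T-s)\Delta}x\bigr),\qquad L_su=\int_s^TB(t)u(t)\rd t .
\]
The operators $B(s)$ are compact and norm continuous in $s$, and
$\|B(s)\|^2\le T+\alpha$. The compact operator
$M_s=L_sL_s^*=\int_s^TB(t)B(t)^*\rd t$ is an orthogonal sum over the modes
$e_k$. The positive eigenvalues of the $k$-th summand depend on $s$ and $T$ only
through $r=T-s$. We list them in decreasing order as $\mu_{k,j}(r)$, $j\ge1$,
with unit eigenvectors $\psi_{k,j}(s)$, and we abbreviate $i=(k,j)$.

\begin{lemma}\label{lem:det}
{\rm(i)} Each $\mu_i$ is simple within its mode and real analytic on
$(0,\infty)$, with $\mu_i(0+)=0$. Moreover, $\|M_s\|=\mu_{1,1}(T-s)$, the vector
$B(s)^*\psi_i(s)$ is a multiple of $e_k$, and
\begin{equation}\label{HF}
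\mu_i'(T-s)=\|B(s)^*\psi_i(s)\|^2>0 .
\end{equation}
{\rm(ii)} Let $r_i$ be the inverse function of $\mu_i$, with $r_i=\infty$ beyond
the range of $\mu_i$. Then $r_{k,j}(\mu)$ is the $j$-th positive zero of
\[
z(r)=\cos(\xi r)+\Bigl(\lambda_k-\frac\alpha\mu\Bigr)\frac{\sin(\xi r)}\xi,
\qquad\xi^2=\frac1\mu-\lambda_k^2 .
\]
{\rm(iii)} If $(\lambda_k,j)\ne(\lambda_{k'},j')$, then $r_{k,j}'/r_{k',j'}'$ is
not constant on any interval where both functions are finite.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_k$. The equation $L_s^*L_s(ue_k)=\mu ue_k$ is equivalent
to
\[
x'=-\lambda x+u,\quad\mu u'=\lambda\mu u-x,\qquad
x(s)=0,\quad\mu u(T)=\alpha x(T).
\]
A solution is determined by $u(s)$. So eigenvalues are simple, and $u(s)\ne0$
for an eigenfunction. Eliminating $u$ gives $x(t)=x(T)z(T-t)$, so $\mu$ is an
eigenvalue if and only if $z(r)=0$.

After rescaling $(s,T)$ to $(0,1)$, the $k$-th summand of $L_s^*L_s$ depends
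analytically on $r$, and so do its simple eigenvalues \cite[Chapter VII]{Kato}.
Its kernel is nonnegative and decreases in $\lambda$, which identifies
$\|M_s\|$, and its norm tends to zero with $r$. Since
$\partial_sM_s=-B(s)B(s)^*$, first order perturbation theory gives the identity
in \eqref{HF}. The function $t\mapsto B(t)^*\psi_i(s)$ is an eigenfunction of
$L_s^*L_s$, so it does not vanish at $t=s$. This proves (i) and (ii).

If (iii) fails, then $r_{k,j}=ar_{k',j'}+b$ on an interval, hence for all small
$\mu$ by analyticity, and $\mu\to0$ gives $b=0$. For small $\mu=\epsilon^2$,
part (ii) yields
$\xi r_{k,j}=(j-1)\pi+\operatorname{arccot}((\alpha/\mu-\lambda)/\xi)$, with
$\operatorname{arccot}\in(0,\pi)$. Therefore
\[
r_{k,j}=\begin{cases}
c\epsilon\bigl(1+\frac\lambda c\epsilon+\frac{\lambda^2}2\epsilon^2
+O(\epsilon^3)\bigr),\quad c=(j-\frac12)\pi,&\alpha=0,\\[2pt]
c\epsilon\bigl(1+\frac1{\alpha c}\epsilon+\frac{\lambda^2}2\epsilon^2
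+O(\epsilon^3)\bigr),\quad c=(j-1)\pi,&\alpha>0,\ j\ge2,\\[2pt]
\frac{\epsilon^2}\alpha\bigl(1+(\frac\lambda\alpha-\frac1{3\alpha^2})\epsilon^2
+O(\epsilon^4)\bigr),&\alpha>0,\ j=1.
\end{cases}
\]
Two of these expansions are proportional only if $\lambda$ and $j$ agree.
\end{proof}

By compactness of $M_0$, for each $\mu>0$ only finitely many $i$ satisfy
$r_i(\mu)\le T$. From now on
\begin{equation}\label{Kq}
K=1+\mu_{1,1}(T),\qquad q=\frac{\sqrt K-1}{\sqrt K+1}.
\end{equation}
Thus $K$ solves $r_{1,1}(K-1)=T$, and $K\le1+\alpha T+T^2$.

\subsection{Polynomials on $[1,K]$ --- potentials and interpolation}

Put $a=(K-1)/4=q/(1-q)^2$ and $x(z)=1+a(2-z-z^{-1})$. Then $x(q)=0$, and for
$|z|=|w|=1$,
\begin{equation}\label{jouk}
\begin{gathered}
x(z)-1=a|1-z|^2,\qquad K-x(z)=a|1+z|^2,\qquad x(z)=\frac aq|1-qz|^2,\\
|x(z)-x(w)|=a|1-wz|\,|1-\bar wz| .
\end{gathered}
\end{equation}
The uniform probability measure on the circle and the Poisson measure of the
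point $q$ have the images
\[
\mathrm d\omega_\infty=\frac{\mathrm dx}{\pi\sqrt{(x-1)(K-x)}},\qquad
\mathrm d\omega_0=\frac{\sqrt K}x\rd\omega_\infty
\]
on $[1,K]$. For $|c|\le1$, the respective means of $\log|1-cz|$ are $0$ and
$\log|1-cq|$. With $H(x,y)=\log(y/|x-y|)$, it follows from \eqref{jouk} that
\begin{equation}\label{equi}
\int H(x,\cdot)\rd\omega_\infty=\int H(\cdot,y)\rd\omega_0=\log\frac1q
\qquad(x,y\in[1,K]).
\end{equation}
For a measure $\nu$ on $[1,K]$ with finite mass $|\nu|$, put
$V^\nu(x)=\int H(x,\cdot)\rd\nu$ and $\cV(\nu)=\sup_{[1,K]}V^\nu$. This is
finite if $\nu$ has a bounded density. Since $H\ge-\log K$ on $[1,K+1]^2$,
\begin{equation}\label{mono}
\cV(\nu')\le\cV(\nu)+(|\nu|-|\nu'|)\log K\qquad(0\le\nu'\le\nu).
\end{equation}
We also use the continuous kernels $H_\eta(x,y)=\log(y/\max\{|x-y|,\eta\})$,
which increase to $H$ as $\eta\downarrow0$.

\begin{lemma}\label{lem:int}
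Along a sequence $\epsilon\to0$, let $\Lambda_\epsilon\subset[1,K]$ be sets whose
points are at least $c\epsilon$ apart, and suppose that
$\epsilon\sum_{y\in\Lambda_\epsilon}\delta_y\to\nu$ weakly. If $p_\epsilon(0)=1$
and $\deg p_\epsilon<\#\Lambda_\epsilon$, then
$\liminf\epsilon\log\max_{\Lambda_\epsilon}|p_\epsilon|\ge-\cV(\nu)$.
\end{lemma}

\begin{proof}
Lagrange interpolation, evaluated at zero, gives
\[
1\le\max_{\Lambda_\epsilon}|p_\epsilon|\sum_{x\in\Lambda_\epsilon}
\exp\sum_{y\in\Lambda_\epsilon\setminus\{x\}}H(x,y).
\]
The outer sum has $O(1/\epsilon)$ terms. By the separation,
\[
\epsilon\sum_{y\ne x}(H-H_\eta)(x,y)\le2\epsilon\sum_{1\le n\le\eta/(c\epsilon)}
\log\frac\eta{nc\epsilon}\le\frac{2\eta}c .
\]
Finally, $\epsilon\sum_{y\ne x}H_\eta(x,y)$ converges uniformly in $x$ to
$\int H_\eta(x,\cdot)\rd\nu\le\cV(\nu)$. Let $\eta\to0$.
\end{proof}

\section{Sharp rates of convergence for gradient methods applied to SLQ}
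\label{sec:cont}

We first compute the measure in \eqref{poly}, and then solve the extremal
problem.

\subsection{The spectral measure of the initial error}

For $1<x<K$ define
\[
S(x)=\sum_{(k,j):\ r_{k,j}(x-1)<T}
\E\bigl[\sigma_k\bigl(T-r_{k,j}(x-1)\bigr)^2\bigr].
\]
If $\sigma$ is deterministic and constant in time, this is the step function
$\sum_k\sigma_k^2\,\#\{j:1+\mu_{k,j}(T)>x\}$.

\begin{proposition}\label{prop:meas}
The spectrum of $\cN$ is $[1,K]$. There is a purely atomic measure $\varrho_0$,
carried by the spectrum of $1+L_0^*L_0$, such that
\begin{equation}\label{meas}
\mathrm d\varrho=\mathrm d\varrho_0+\frac{x-1}x\,S(x)\rd x .
\end{equation}
\end{proposition}

\begin{proof}
{\bf Step 1.} Regard $U\in\UU$ as a random variable with values in
$L^2(0,T;\LL)$. Martingale representation gives
$U=\bar u+\int_0^Tu_s\rd W(s)$ with $\bar u=\E U$ and $(u_s)$ predictable.
Adaptedness means that $\mathbf 1_{(0,t)}U$ is $\mathcal F_t$-measurable for all
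$t$. This holds if and only if $u_s$ vanishes on $(0,s)$, almost surely for
almost every $s$. With
$f_0=B(0)X_0-(\widetilde X,\sqrt\alpha\widetilde X(T))$, the mild form of
\eqref{spde} reads
\[
\bigl(X-\widetilde X,\sqrt\alpha(X(T)-\widetilde X(T))\bigr)
=f_0+L_0\bar u+\int_0^T\bigl(B(s)\sigma(s)+L_su_s\bigr)\rd W(s).
\]
By It\^o's isometry,
\[
2\J(U)=\|\bar u\|^2+\|f_0+L_0\bar u\|^2
+\E\int_0^T\bigl(\|u_s\|^2+\|B(s)\sigma(s)+L_su_s\|^2\bigr)\rd s .
\]
In the isometric coordinates $(\bar u,(u_s))$, the Hessian therefore acts by
$1+L_0^*L_0$ and $1+L_s^*L_s$, and $g$ has the components $L_0^*f_0$ and
$L_s^*B(s)\sigma(s)$. In particular, $1\le\cN\le K$.

{\bf Step 2.} The component $L_0^*f_0$ produces $\varrho_0$. With
$\mu_i=\mu_i(T-s)$, the other components contribute
\[
\sum_i\int_0^T\phi(1+\mu_i)\frac{\mu_i}{1+\mu_i}\,
\E\bigl[(\sigma(s),B(s)^*\psi_i(s))^2\bigr]\rd s
\]
to $\int\phi\rd\varrho$. By \eqref{HF}, the expectation equals
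$\E[\sigma_k(s)^2]\,\mu_i'(T-s)$. Its last factor is exactly the Jacobian of the
substitution $x=1+\mu_i(T-s)$, which proves \eqref{meas}. Since $\cN$ does not
depend on $\sigma$, the choice $\sigma=e_1$ shows that its spectrum contains
$[1,K]$.
\end{proof}

\subsection{Exact asymptotics of the smallest error}

\begin{theorem}\label{thm:cont}
Let $\cG=\exp\int\log S\rd\omega_0$. Then
$\min_t\E[\sigma_1(t)^2]\le\cG<\infty$, and the following hold.

{\rm(i)} $E_\ell\ge\frac\pi2\,\cG\,q^{2\ell+2}$ for all $\ell\ge0$.

{\rm(ii)} If $\cG>0$, then $E_\ell/q^{2\ell+2}\to\pi\cG$ as $\ell\to\infty$.

{\rm(iii)} If $\sigma=0$, then $E_\ell^{1/\ell}\to0$. If $\sigma\not\equiv0$,
then $\liminf E_\ell^{1/\ell}>0$.
\end{theorem}

We use Szeg\H o's theorem in the following form \cite[Sections 2.3--2.5]{Si05}.
Let $\hat\varrho$ be a finite measure on the circle whose absolutely continuous
part is $v\rd\varphi/2\pi$, with $\log v$ integrable. Let $\Theta\in H^2$ be the
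outer function with $|\Theta|^2=v$ on the circle and $\Theta(q)>0$. Then,
whatever the singular part is,
\begin{equation}\label{szego}
\inf\Bigl\{\int|F|^2\rd\hat\varrho:\ F\text{ a polynomial},\ F(q)=1\Bigr\}
=(1-q^2)\Theta(q)^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
{\bf Step 1.} The term $(1,1)$ occurs in $S(x)$ for every $x\in(1,K)$, which
gives the lower bound for $\cG$. Lift $\varrho$ through $x(z)$,
$z=e^{\mathrm i\varphi}$, to a conjugation invariant measure $\hat\varrho$ on the
circle. By \eqref{meas} and \eqref{jouk}, its density is
\[
v=\pi S\,\frac{(x-1)^{3/2}(K-x)^{1/2}}x
=\pi S\,aq\,\frac{|1-z|^3|1+z|}{|1-qz|^2}.
\]
As $v$ is integrable, $\cG<\infty$. In Steps 1--3 we may assume $\cG>0$, so that
$\log v$ is integrable. Its Poisson integral at $q$ gives
\begin{equation}\label{const}
(1-q^2)\Theta(q)^2=\pi\cG\,aq\,\frac{(1-q)^3(1+q)}{1-q^2}=\pi\cG q^2 .
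\end{equation}

{\bf Step 2.} Let $p\in\mathcal P_\ell$ and $w_\ell=z^{-\ell}/((1-qz)\Theta)$.
Since $z^\ell p(x(z))$ is a polynomial in $z$, Cauchy's formula yields
\[
\int p(x(z))\,\overline{w_\ell}\,v\,\frac{\mathrm d\varphi}{2\pi}
=\int\frac{z^\ell p(x(z))\Theta(z)}{1-q\bar z}\,\frac{\mathrm d\varphi}{2\pi}
=q^\ell\Theta(q).
\]
Take real parts and apply the Cauchy--Schwarz inequality. This gives
$2E_\ell\ge q^{2\ell}\Theta(q)^2/I_\ell$, where
$I_\ell=\int(\operatorname{Re}w_\ell)^2v\rd\varphi/2\pi$. Now
$I_\ell\le\int|w_\ell|^2v\rd\varphi/2\pi=(1-q^2)^{-1}$, which proves (i).
Moreover, $2(\operatorname{Re}w_\ell)^2=|w_\ell|^2+\operatorname{Re}w_\ell^2$, so
$I_\ell\to\frac12(1-q^2)^{-1}$ by the Riemann--Lebesgue lemma. Hence
$\liminf E_\ell/q^{2\ell+2}\ge\pi\cG$.

{\bf Step 3.} Choose $F$ within $\eps$ of the infimum in \eqref{szego}. By
symmetry and convexity we may take its coefficients real. Since the infimum is
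the same for the absolutely continuous part alone, the singular part
contributes at most $\eps$ to $\int|F|^2\rd\hat\varrho$. For $\ell\ge\deg F$,
\[
\tilde p(x(z))=z^{-\ell}F(z)+z^\ell F(1/z)
\]
defines a real polynomial of degree at most $\ell$, and
$\tilde p(0)=q^{-\ell}(1+o(1))$. The Riemann--Lebesgue lemma and \eqref{const}
give $\limsup\int\tilde p^2\rd\varrho\le2\pi\cG q^2+6\eps$. Inserting
$\tilde p/\tilde p(0)$ into \eqref{poly} completes the proof of (ii).

{\bf Step 4.} Let $\sigma=0$, and let $\mu^{(1)}\ge\mu^{(2)}\ge\cdots\to0$ be
the eigenvalues of $L_0^*L_0$. We use the classical estimate
\begin{equation}\label{prod}
\Bigl|\prod_{n=1}^\ell\Bigl(1-\frac{1+\mu}{1+\mu^{(n)}}\Bigr)\Bigr|
\le\prod_{n=1}^\ell\mu^{(n)}\qquad(\mu\in\{0,\mu^{(1)},\mu^{(2)},\dots\}).
\end{equation}
It holds because either the left side vanishes or $0\le\mu\le\mu^{(\ell)}$. As
$\varrho=\varrho_0$, we get $E_\ell^{1/\ell}\to0$.

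If $\sigma\not\equiv0$, the density in \eqref{meas} exceeds some $c>0$ on a set
$\Sigma$ of positive measure. Cut $\Sigma$ into $2\ell+1$ consecutive pieces of
equal measure, and let $p$ be the minimizer in \eqref{poly}. Each of the
$\ell+1$ odd-numbered pieces contains a point where $p^2\le C\ell E_\ell$. These
points are at least $|\Sigma|/(2\ell+1)$ apart. Lemma \ref{lem:int}, with
$\epsilon=1/\ell$ and the uniform distribution $\nu$ on $\Sigma$, gives
$\liminf E_\ell^{1/(2\ell)}\ge e^{-\cV(\nu)}>0$.
\end{proof}

The loss of superlinear convergence also occurs for the linear noise considered
in \cite{PW22,PW24}.

\begin{corollary}
Replace the noise in \eqref{spde} by $(\beta X+\sigma)\rd W$ with
$\beta\in\mathbb R$. Suppose that $\widetilde X=0$, and that $\sigma$ is
deterministic and constant in time with $\sigma_1\ne0$. Define $q_\beta$ by
\eqref{Kq} with $\lambda=\lambda_1-\beta^2/2$ in place of $\lambda_1$. Then
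$E_\ell/q_\beta^{2\ell}$ has a finite, positive limit.
\end{corollary}

\begin{proof}
Let $\Xi(t)=\exp(\beta^2t-\beta W(t))$ and
$\mathrm d\mathbb Q=\Xi(T)^{-2}\rd\mathbb P$. Then $\check W(t)=W(t)-2\beta t$ is
a $\mathbb Q$-Wiener process. The substitution
$(\check X,\check U)=(\Xi X,\Xi U)$, together with the change of measure, is
unitary on controls and preserves the cost. By It\^o's formula,
\begin{gather*}
\mathrm d\check X=\bigl[(\Delta+\tfrac{\beta^2}2)\check X+\check U
+\beta\Xi\sigma\bigr]\rd t+\Xi\sigma\rd\check W,\\
\Xi(t)=e^{-\beta^2t/2}-\beta\int_0^te^{-\beta^2(t-s)/2}\,\Xi(s)\rd\check W(s).
\end{gather*}
Lemma \ref{lem:det} (i), (ii) did not use the sign of $\lambda_k$. So the proof
of Proposition \ref{prop:meas} applies to $\Delta+\beta^2/2$, with a different
$f_0$ and with $B(s)\sigma$ replaced by
$\Xi(s)\bigl(B(s)\sigma-\beta^2\int_s^Te^{-\beta^2(t-s)/2}B(t)\sigma\rd t\bigr)$.
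Since $\E_{\mathbb Q}[\Xi(s)^2]=1$, the term $(1,1)$ shows that \eqref{meas}
holds with a function $S(x)\ge\sigma_1^2\chi(r_{1,1}(x-1))^2$, where
\[
\chi(r)=1-\beta^2\int_0^re^{-\beta^2t/2}
\Bigl(\cos(\xi t)+\lambda\frac{\sin(\xi t)}\xi\Bigr)\rd t,
\qquad\xi^2=\frac1{\mu_{1,1}(r)}-\lambda^2 .
\]
The function $\chi$ is analytic on $(0,\infty)$ and $\chi(0+)=1$. Thus it has
finitely many zeros in $(0,T]$, all of finite order, and $\cG>0$. Steps 1--3
above now apply.
\end{proof}

\section{Sharp rates of convergence for gradient methods applied to
SLQ$_{h\tau}$}\label{sec:disc}

We return to additive noise. The main result is Theorem \ref{thm:disc}. Its
upper bounds use the distribution of the eigenvalues of $\cN_{h\tau}$. Its lower
bounds also need their spacing and their weights in $\varrho_{h\tau}$.

\subsection{Distribution and spacing of the discrete eigenvalues}

Define $B_n:\LL\to\YY$, $0\le n<N$, as follows. The first component of $B_nx$
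equals $A_0^{m-n}\Pi_h^1x$ on $(t_{m-1},t_m]$ for $m>n$, and vanishes on
$(0,t_n]$. The second is $\sqrt\alpha A_0^{N-n}\Pi_h^1x$. Then
$\|B_n\|^2\le T+\alpha$. On $(\mathbb V_h^0)^{N-m}$, with squared norm
$\tau\sum_n\|u_n\|^2$, put
\[
L_m^{h\tau}u=\tau\sum_{n=m}^{N-1}B_nu_n,\qquad
M_m^{h\tau}=L_m^{h\tau}(L_m^{h\tau})^*=\tau\sum_{n=m}^{N-1}B_n\Pi_h^0B_n^* .
\]
Let $\mu_m^{(1)}\ge\mu_m^{(2)}\ge\dots\ge0$ be the eigenvalues of $M_m^{h\tau}$.
Because of $\Pi_h^0$, these operators need not split into spatial modes.

Let $d_0=\E$ and
$d_m=\E[\,\cdot\,|\mathcal F_{t_m}]-\E[\,\cdot\,|\mathcal F_{t_{m-1}}]$. On
$\UU_{h\tau}$, the maps $d_0,\dots,d_{N-1}$ are mutually orthogonal projections
with sum $1$, and $d_mU_n=0$ for $n<m$. Solving the state equation gives
\[
2\J_{h\tau}(U)=\sum_{m=0}^{N-1}\Bigl(\|d_mU\|^2
+\E\|f_m^{h\tau}+L_m^{h\tau}d_mU\|^2\Bigr)+\E\|f_N^{h\tau}\|^2 .
\]
Here $f_0^{h\tau}$ is deterministic and uniformly bounded, and
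$f_m^{h\tau}=B_{m-1}\sigma(t_{m-1})\Delta_mW$ for $m\ge1$. Hence
$E_0^{h\tau}\le\J_{h\tau}(0)\le C$, and
\begin{equation}\label{block}
\cN_{h\tau}\text{ commutes with }d_m\text{ and acts on its range as }
1+(L_m^{h\tau})^*L_m^{h\tau}.
\end{equation}
If $M_m^{h\tau}\psi=\mu\psi$ with $\|\psi\|=1$ and $m\ge1$, then, as in
Proposition \ref{prop:meas},
\begin{equation}\label{weight}
\varrho_{h\tau}(\{1+\mu\})\ge\tau\,\frac\mu{1+\mu}\,
\E\bigl[(\sigma(t_{m-1}),B_{m-1}^*\psi)^2\bigr].
\end{equation}

For $1\in\cK\subset\N$ define a measure on $(1,K)$ by
\[
\mathrm d\Gamma_\cK=\sum_{k\in\cK}\sum_{j\ge1}
\mathbf 1_{\{r_{k,j}(x-1)<T\}}\,r_{k,j}'(x-1)\rd x .
\]
Each term has mass $T$, so the total mass is infinite. The density is bounded
on each $[1+\delta,K)$, and bounded away from zero on compact subsets of
$(1,K)$. Finally, let
\[
\gamma=\frac4{d+2}\quad\text{if }\alpha=0,\qquad
\gamma=\min\Bigl\{\frac4{d+2},\frac2d\Bigr\}\quad\text{if }\alpha>0 .
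\]

\begin{lemma}\label{lem:disc}
{\rm(i)} There is $C_0=C_0(D,T,\alpha)$ such that $\mu_m^{(n)}\le C_0n^{-\gamma}$
for all $h,\tau,m,n$.

{\rm(ii)} If $h,\tau\to0$ and $t_m\to s<T$, then $B_m\to B(s)$ and
$B_m\Pi_h^0\to B(s)$ in norm. Moreover, $\max_m\|M_m^{h\tau}-M_{t_m}\|\to0$. In
particular $\|\cN_{h\tau}\|\to K$, and
\begin{equation}\label{vague}
\tau\sum_{m=0}^{N-1}\sum_n\phi(1+\mu_m^{(n)})\to\int\phi\rd\Gamma_\N
\qquad\text{for all }\phi\in C_c((1,\infty)).
\end{equation}
\end{lemma}

\begin{proof}
(i) We have $M_m^{h\tau}\le\tau\sum_{n=0}^{N-1}B_nB_n^*$, and the latter operator
splits along the eigenfunctions of $-\Delta_h$. Let $\lambda\ge\lambda_k$ be the
$k$-th eigenvalue of $-\Delta_h$. The positive eigenvalues of the corresponding
summand are the min-max values of
\[
\frac{\tau\sum_{n=1}^Nx_n^2+\alpha x_N^2}{\tau\sum_{n=0}^{N-1}u_n^2},\qquad
u_n=\frac{x_{n+1}-x_n}\tau+\lambda x_{n+1},\quad x_0=0 .
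\]
The denominator is at least
$\tau^{-1}\sum(x_{n+1}-x_n)^2+\lambda^2\tau\sum x_n^2+\lambda x_N^2$. So the first
eigenvalue is at most $\max\{\lambda^{-2},\alpha/\lambda\}$. Now impose $x_N=0$
and orthogonality to the first $j-1$ discrete sine vectors, where $1\le j<N$.
Since $\frac2\tau\sin\frac{j\pi}{2N}\ge2j/T$, the $(j+1)$-st eigenvalue is at
most $(\lambda^2+4j^2/T^2)^{-1}$. As $\lambda_k\ge ck^{2/d}$, the number of
eigenvalues above $\mu\in(0,T(T+\alpha)]$ is at most
$C(\alpha/\mu)^{d/2}+C\mu^{-(d+2)/4}\le C\mu^{-1/\gamma}$.

(ii) The operator $G_h=(-\Delta_h)^{-1}\Pi_h^1$ is the composition of the compact
map $G=(-\Delta)^{-1}:\LL\to H_0^1(D)$ with the Ritz projection. Hence $G_h\to G$
in norm. If $n\tau\to t>0$, the monotone functions $(y/(y+\tau))^n$ converge to
$e^{-t/y}$ uniformly on bounded subsets of $[0,\infty)$. Therefore
$A_0^n\Pi_h^1=(G_h(G_h+\tau)^{-1})^n\to e^{t\Delta}$ in norm, and bounded
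convergence gives $B_m\to B(s)$. Since $B(s)$ is compact,
$\|(1-\Pi_h^0)B(s)^*\|\to0$, so $B_m\Pi_h^0\to B(s)$ as well. Bounded convergence
in the integral defining $M_s$ gives the assertion on $M_m^{h\tau}$. By the
min-max principle, the left side of \eqref{vague} then tends to
$\sum_i\int_0^T\phi(1+\mu_i(r))\rd r=\int\phi\rd\Gamma_\N$.
\end{proof}

Let $\cA$ be the set of all $k$ such that $\lambda_k$ is simple and
$\E[\sigma_k(t)^2]>0$ for almost every $t$. Eigenvalues which belong to different
$m$ can be arbitrarily close. The next lemma shows that this is rare.

\begin{lemma}\label{lem:sep}
Suppose that $1\in\cA$. Let $\nu$ be a finite, absolutely continuous measure on
$[1,K]$, and let $0<\eps<1$. There are a finite union $\Sigma\subset(1,K)$ of
disjoint compact intervals with $\nu([1,K]\setminus\Sigma)\le\eps$, constants
$c,C>0$, and, for all small $h$ and $\tau$, sets $\Lambda\subset\Sigma$ such that

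{\rm(a)} the points of $\Lambda$ are at least $c\tau$ apart;

{\rm(b)} $\varrho_{h\tau}(\{y\})\ge c\tau$ for each $y\in\Lambda$;

{\rm(c)} $\tau\,\#(\Lambda\cap I)\ge(1-\eps)\Gamma_\cA(I)-C\tau$ for each
interval $I\subset\Sigma$.
\end{lemma}

\begin{proof}
{\bf Step 1.} For $0<\mu<K-1$, let $\mathcal I$ be the finite set of $i=(k,j)$
with $k\in\cA$ and $r_i(\mu)\le T$. Put $P=\#\mathcal I\ge1$, $s_i=T-r_i(\mu)$
and $a_i=1/r_i'(\mu)$. For almost every $\mu$, all $i\in\mathcal I$ satisfy:
\begin{itemize}
\item $s_i>0$ and $\E[\sigma_k(s_i)^2]>0$;
\item $\mu$ is a simple eigenvalue of $M_{s_i}$;
\item $a_i/a_{i'}$ is irrational for all $i'\in\mathcal I\setminus\{i\}$.
\end{itemize}
The first property holds because the $r_i$ are diffeomorphisms. The second fails
only if $r_i(\mu)=r_{i'}(\mu)$ for some $i'\ne i$ in $\N^2$. Since $\lambda_k$ is
simple, Lemma \ref{lem:det} (iii) and analyticity show that the second and third
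properties fail for at most countably many $\mu$.

It suffices to construct $\Lambda$ in some open interval $J$ around $1+\mu$, for
each $\mu$ with these properties. Indeed, finitely many such intervals carry all
but $\eps/2$ of $\nu$. We can then take for $\Sigma$ a union of disjoint compact
intervals, each contained in one of them.

{\bf Step 2.} Fix such a $\mu$, an index $i\in\mathcal I$, and a small $\eta>0$.
We apply Lemma \ref{lem:disc} (ii). If $\vartheta,h,\tau$ are small and
$|t_m-s_i|\le\vartheta$, then $M_m^{h\tau}$ has exactly one eigenvalue
$\tilde\mu_m$ near $\mu$, with a unit eigenvector $\tilde\psi_m$ close to
$\psi_i(s_i)$. From $M_m^{h\tau}-M_{m+1}^{h\tau}=\tau B_m\Pi_h^0B_m^*$ we obtain
the exact identity
\[
(\tilde\mu_m-\tilde\mu_{m+1})(\tilde\psi_m,\tilde\psi_{m+1})
=\tau\,(\Pi_h^0B_m^*\tilde\psi_m,B_m^*\tilde\psi_{m+1}).
\]
By \eqref{HF}, $\|B(s_i)^*\psi_i(s_i)\|^2=a_i$. So, for $\vartheta,h,\tau$ small
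enough, this identity and \eqref{weight} give
\begin{equation}\label{gaps}
\Bigl|\frac{\tilde\mu_m-\tilde\mu_{m+1}}\tau-a_i\Bigr|\le\eta,\qquad
\varrho_{h\tau}(\{1+\tilde\mu_m\})\ge c\tau .
\end{equation}
For the $t_m$ nearest to $s_i$ we have $\tilde\mu_m\to\mu$. Hence the points
$1+\tilde\mu_m$ run across a fixed interval $J$ around $1+\mu$. We choose one $J$
for all $P$ sequences, so small that the density of $\Gamma_\cA$ on $J$ is at
most $(1+\eta)\sum_{i\in\mathcal I}1/a_i$.

{\bf Step 3.} Fix an integer $Q\ge2P/\eps$. By irrationality,
\[
b=\min\bigl\{\operatorname{dist}(na_i,a_{i'}\mathbb Z):\
i\ne i'\in\mathcal I,\ 1\le n\le Q\bigr\}>0
\]
(put $b=1$ if $P=1$). Neither $Q$ nor $b$ depends on $\eta$. Delete every point
that lies within $b\tau/4$ of a point of another sequence. Let $\Lambda$ consist
of the remaining points in $J$. Then (a) and (b) follow from \eqref{gaps}.

Suppose that two points of sequence $i$, which are $n\le Q$ steps apart, are both
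deleted because of sequence $i'$. By \eqref{gaps},
$|na_i-n'a_{i'}|\le b/2+(n+|n'|)\eta$ for some integer $n'$, which is bounded
independently of small $\eta$. For small $\eta$ this contradicts the definition
of $b$. So at most $P-1$ of any $Q$ consecutive points of a sequence are deleted.
For an interval $I\subset J$ we obtain
\[
\tau\,\#(\Lambda\cap I)\ge\Bigl(1-\frac\eps2\Bigr)
\sum_{i\in\mathcal I}\frac{|I|}{a_i+\eta}-C\tau,
\]
which gives (c) if $\eta$ is small.
\end{proof}

\subsection{The transition to superlinear convergence}

For $1\in\cK\subset\N$ and $\theta\ge0$ define
\[
\Phi_\cK(\theta)=\inf\Bigl\{\sup_{1\le x\le K}\int\log\frac y{|x-y|}\rd\nu(y):\
0\le\nu\le\Gamma_\cK,\ |\nu|=\theta\Bigr\}.
\]

\begin{lemma}\label{lem:phi}
The function $\Phi_\cK$ is finite and convex, hence continuous on $(0,\infty)$.
The ratio $\Phi_\cK(\theta)/\theta$ is nondecreasing. It tends to $\log(1/q)$ as
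$\theta\to0$, and to $\infty$ as $\theta\to\infty$.
\end{lemma}

\begin{proof}
Since $\Gamma_\cK$ has infinite mass, there are admissible measures with bounded
density for each $\theta$. Convexity is inherited from $\cV$, and
$\Phi_\cK(0)=0$. Integrating $V^\nu$ against $\omega_0$ and using \eqref{equi}
gives $\Phi_\cK(\theta)\ge\theta\log(1/q)$. For a compact interval
$I\subset(1,K)$, the measure $\theta\,\omega_\infty|_I/\omega_\infty(I)$ is
admissible for small $\theta$. With \eqref{equi} and \eqref{mono}, this gives the
first limit. The second follows from
$V^\nu(1)\ge(\theta-\Gamma_\cK([1+\delta,K]))\log(1/\delta)$ for $0<\delta<1$.
\end{proof}

\begin{theorem}\label{thm:disc}
Suppose that $\E[\sigma_1(t)^2]>0$ for almost every $t$. Let $h,\tau\to0$ and
$\ell\to\infty$ with $\ell\tau\to\theta\in[0,\infty]$, and put
$q_\ell^{h\tau}=(E_\ell^{h\tau})^{1/(2\ell)}$.

{\rm(i)} If $\theta=0$, then $q_\ell^{h\tau}\to q$.

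{\rm(ii)} If $0<\theta<\infty$, then
\[
0<e^{-\Phi_\cA(\theta)/\theta}\le\liminf q_\ell^{h\tau}
\le\limsup q_\ell^{h\tau}\le e^{-\Phi_\N(\theta)/\theta}.
\]
In particular, $q_\ell^{h\tau}\to e^{-\Phi_\N(\theta)/\theta}$ if $\cA=\N$.

{\rm(iii)} If $\theta=\infty$, then $q_\ell^{h\tau}\to0$.
\end{theorem}

For example, $\cA=\N$ if $D$ is an interval and $\sigma$ is a fixed function
with no vanishing sine coefficient.

\begin{proof}
In Steps 1 and 2, $p$ denotes a minimizer in \eqref{poly} for
$\varrho_{h\tau}$.

{\bf Step 1: proof of (i).} Since $\|\cN_{h\tau}\|\to K$, the Chebyshev
polynomials of $[1,\|\cN_{h\tau}\|]$ give $\limsup q_\ell^{h\tau}\le q$.

For the converse, apply Lemma \ref{lem:sep} to $\omega_\infty$ with $\eps<1/2$.
The measure $\nu'=(1+2\eps)\omega_\infty|_\Sigma$ has bounded density and mass
larger than one. Cut each component of $\Sigma$ into consecutive intervals of
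$\nu'$-mass $1/\ell$, and discard the remainder. The middle third of each interval
has length at least $c/\ell$. By (b), (c) and $\ell\tau\to0$, its
$\varrho_{h\tau}$-mass is eventually at least $c'/\ell$. It therefore contains a
point where $p^2\le C\ell E_\ell^{h\tau}$. Eventually there are more than $\ell$
such points, and they satisfy the hypotheses of Lemma \ref{lem:int} with
$\epsilon=1/\ell$ and limit $\nu'$. By \eqref{equi} and \eqref{mono},
\[
\liminf\log q_\ell^{h\tau}\ge-\cV(\nu')
\ge-(1+2\eps)\Bigl(\log\frac1q+\eps\log K\Bigr).
\]
Let $\eps\to0$.

{\bf Step 2: the lower bound in (ii).} Let $\nu\le\Gamma_\cA$ have mass
$\theta'>\theta$, and apply Lemma \ref{lem:sep}. For small $\eps$, the measure
$\nu'=(1-\eps)\nu|_\Sigma$ has mass larger than $\theta$. Partition $\Sigma$ into
intervals $I$ of length comparable to $\sqrt\tau$. By (c), we can select
$\nu'(I)/\tau+O(1)$ points of $\Lambda$ in each $I$. The selected set $\Lambda'$
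satisfies $\tau\sum_{y\in\Lambda'}\delta_y\to\nu'$, so eventually
$\#\Lambda'>\ell$. By (b), $2E_\ell^{h\tau}\ge c\tau\max_{\Lambda'}p^2$. Now (a),
Lemma \ref{lem:int} and \eqref{mono} give
\[
\liminf\frac\tau2\log E_\ell^{h\tau}\ge-\cV(\nu)-(\theta'-|\nu'|)\log K .
\]
Let $\eps\to0$, optimize over $\nu$, and let $\theta'\downarrow\theta$. By Lemma
\ref{lem:phi}, the right side becomes $-\Phi_\cA(\theta)$.

{\bf Step 3: an extremal measure.} Write $\Gamma=\Gamma_\N$ and $\Phi=\Phi_\N$,
and fix $0<\theta'<\theta$. We claim that there is $\nu\le\Gamma$ of mass
$\theta'$ with
\begin{equation}\label{vi}
V^\nu\ge\Phi(\theta')\qquad(\Gamma-\nu)\text{-almost everywhere}.
\end{equation}
Following \cite{Ra96,DS97}, minimize the energy
$\iint\log|x-y|^{-1}\rd\nu\rd\nu$ over all $0\le\nu\le\Gamma$ of mass $\theta'$. A
weak limit on $[1,K]$ of a minimizing sequence has finite energy, by lower
semicontinuity. So it has no atom at $1$, and it is admissible and a minimizer.

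Let $F$ be the $\nu$-essential supremum of $V^\nu$. Then $V^\nu\ge F$ holds
$(\Gamma-\nu)$-almost everywhere. Otherwise there are levels $F_1>F_2$ and
measures $\nu_1\le\nu$ on $\{V^\nu>F_1\}$ and $\nu_2\le\Gamma-\nu$ on
$\{V^\nu<F_2\}$, with bounded densities and equal positive masses. The energy of
$\nu+t(\nu_2-\nu_1)$ then has the derivative $2\int V^\nu\rd(\nu_2-\nu_1)<0$ at
$t=0$, which is impossible. By lower semicontinuity, $V^\nu\le F$ on the support
of $\nu$. The maximum principle for logarithmic potentials
\cite[Theorem 3.1.4]{Ran} extends this bound to the whole plane. Hence
$F\ge\cV(\nu)\ge\Phi(\theta')$, and \eqref{vi} follows.

{\bf Step 4: the upper bound in (ii).} The density of $\nu$ is bounded outside
each neighborhood of $1$, so $V^\nu$ is continuous on $(1,\infty)$. Fix $\eps>0$,
and choose $\delta\in(0,1)$ with
$\theta'\log K+(\theta-\theta')\log\delta\le-\Phi(\theta')$. By \eqref{vi},
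$\Gamma$ and $\nu$ agree on the compact set
\[
Z=\{x\in[1+\delta,K+1]:\ V^\nu(x)\le\Phi(\theta')-\eps\}.
\]
List all numbers $1+\mu_m^{(n)}$ which lie in $Z$, with multiplicity. By
\eqref{vague}, every subsequence has a further subsequence along which $\tau$
times their counting measure converges weakly to a measure
$\nu_Z\le\Gamma|_Z\le\nu$. Add points of $[1,K]$, distributed according to
$\nu-\nu_Z$, to obtain a list $y_1,\dots,y_b$ with
$\tau\sum_n\delta_{y_n}\to\nu$. Eventually $b<\ell$, and we put
\[
p(x)=(1-x)^{\ell-b}\prod_{n=1}^b\Bigl(1-\frac x{y_n}\Bigr)\in\mathcal P_\ell .
\]
On $[1,1+\delta]$, the choice of $\delta$ gives
$\tau\log|p|\le-\Phi(\theta')+o(1)$. On the part of the spectrum in $Z$, $p$
vanishes. The rest of the spectrum eventually lies in
$[1+\delta,K+1]\setminus Z$. If points $x$ of this set converge to $\bar x$, then
$V^\nu(\bar x)\ge\Phi(\theta')-\eps$ by continuity. Using $H\ge H_\eta$ and
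letting $\eta\to0$, we also have $\liminf\tau\sum_nH(x,y_n)\ge V^\nu(\bar x)$.
Since $E_\ell^{h\tau}$ is at most $E_0^{h\tau}$ times the maximum of $p^2$ on the
spectrum,
\[
\limsup\frac\tau2\log E_\ell^{h\tau}
\le-\Phi(\theta')+\eps+(\theta-\theta')\log K .
\]
Let $\eps\to0$ and $\theta'\uparrow\theta$.

{\bf Step 5: proof of (iii).} Let $b=\lfloor\ell/N\rfloor\to\infty$ and
$p(x)=\prod_{m=0}^{N-1}\prod_{n=1}^b\bigl(1-x/(1+\mu_m^{(n)})\bigr)$. If $1+\mu$
is in the spectrum and is not a zero of $p$, then $\mu\le C_0b^{-\gamma}$ by Lemma
\ref{lem:disc} (i). The factor with indices $(m,n)$ then has modulus at most
$C_0n^{-\gamma}$. Thus
$E_\ell^{h\tau}\le(C_0^b(b!)^{-\gamma})^{2N}E_0^{h\tau}$, and (iii) follows from
$bN/\ell\to1$.
\end{proof}

\section{A conjugate gradient method with martingale step sizes to solve
SLQ$_{h\tau}$}\label{sec:alg}

The lower bounds arise because one polynomial must be small on the spectra of
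all $N$ blocks in \eqref{block}. The projections onto these blocks are
differences of conditional expectations, so they are known in advance. We can
therefore give each block its own polynomial, while a single gradient evaluation
serves all blocks. Below, $0/0$ is read as $0$.

\begin{algorithm}\label{alg}
Choose $U^{(0)}\in\UU_{h\tau}$ and set
$R^{(0)}=P^{(0)}=-D\J_{h\tau}(U^{(0)})$. For $\ell=0,1,\dots$ do the following,
with $m$ ranging over $0,\dots,N-1$.
\begin{enumerate}
\item Solve one discrete state equation and one discrete adjoint equation
(Steps 1 and 2 of \cite[Algorithm 5.1]{PW21}) to obtain
\[
Q^{(\ell)}=D\J_{h\tau}(U^{(\ell)}+P^{(\ell)})+R^{(\ell)}=\cN_{h\tau}P^{(\ell)}.
\]
\item With $a_m=\|d_mR^{(\ell)}\|^2/(d_mP^{(\ell)},d_mQ^{(\ell)})$, set
\[
U^{(\ell+1)}=U^{(\ell)}+\sum_ma_md_mP^{(\ell)},\qquad
R^{(\ell+1)}=R^{(\ell)}-\sum_ma_md_mQ^{(\ell)}.
\]
\item With $b_m=\|d_mR^{(\ell+1)}\|^2/\|d_mR^{(\ell)}\|^2$, set
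$P^{(\ell+1)}=R^{(\ell+1)}+\sum_mb_md_mP^{(\ell)}$.
\end{enumerate}
\end{algorithm}

If $\sigma$ and $U^{(0)}$ are deterministic, all iterates have the form
$U_n=u_{n,0}+\sum_{m=1}^nu_{n,m}\Delta_mW$ with deterministic coefficients.
Expansions of this kind are already used in \cite[Section 3.4.1]{PW24} to
evaluate conditional expectations exactly. In this representation $d_m$ selects
the $m$-th column, so an iteration has the same order of cost as one of ordinary
{\bf CG}. For random $\sigma$, Steps 2 and 3 require additional conditional
expectations.

\begin{theorem}\label{thm:alg}
Let $U^*_{h\tau}$ solve {\bf SLQ}$_{h\tau}$, and let $C_0=C_0(D,T,\alpha)$ be the
constant of Lemma \ref{lem:disc}. For all data, all $h,\tau$ and all $U^{(0)}$,
the iterates of Algorithm \ref{alg} satisfy
\[
\frac12\|U^{(\ell)}-U_{h\tau}^*\|^2
\le\J_{h\tau}(U^{(\ell)})-\J_{h\tau}(U_{h\tau}^*)
\le\frac{C_0^{2\ell}}{(\ell!)^{2\gamma}}
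\bigl(\J_{h\tau}(U^{(0)})-\J_{h\tau}(U_{h\tau}^*)\bigr).
\]
If $U^{(0)}=0$, the middle term is also at most $E_\ell^{h\tau}$.
\end{theorem}

\begin{proof}
The first inequality follows from $\cN_{h\tau}\ge1$. By \eqref{block}, the excess
cost is the sum of the excess costs of the blocks, and $(d_mU^{(\ell)})_\ell$ is
the {\bf CG} sequence of the $m$-th block. So in each block we may compare with
any polynomial in $\mathcal P_\ell$. We take
$\prod_{n=1}^\ell(1-x/(1+\mu_m^{(n)}))$. By \eqref{prod} and Lemma
\ref{lem:disc} (i), its modulus on the spectrum of the block is at most
$C_0^\ell(\ell!)^{-\gamma}$. Summation over $m$ gives the second inequality. For
the last assertion, use the minimizer in \eqref{poly} for $\varrho_{h\tau}$ in
every block.
\end{proof}

\begin{corollary}
Suppose that $\E[\sigma_1(t)^2]>0$ for almost every $t$. Let $h,\tau,\eps\to0$
with $\tau\log(1/\eps)\to0$, for example $\eps=\tau+h^2$. Starting from zero, the
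number of iterations needed to bring the excess cost of {\bf SLQ}$_{h\tau}$ below
$\eps$ is
\[
(1+o(1))\,\frac{\log(1/\eps)}{2\log(1/q)}
\]
for the best gradient method \eqref{span}. For Algorithm \ref{alg} it is at most
\[
(1+o(1))\,\frac{\log(1/\eps)}{2\gamma\log\log(1/\eps)} .
\]
\end{corollary}

\begin{proof}
For fixed $c>0$ and $\ell=\lceil c\log(1/\eps)/(2\log(1/q))\rceil$, Theorem
\ref{thm:disc} (i) gives $E_\ell^{h\tau}=\eps^{c+o(1)}$. Since $E_\ell^{h\tau}$ is
nonincreasing in $\ell$, the first count follows. The second follows from Theorem
\ref{thm:alg} and Stirling's formula.
\end{proof}

\end{document}
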